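# Replacing Premises in Signed Systems: Strong Equivalence from coNP to EXPTIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed systems draw conclusions from inconsistent premises by separating complementary literals and then relinking them by default. Their three variants link whole atoms, pairs of complementary occurrences, or single occurrences. We ask when two premises are *strongly equivalent*, that is, have the same consequences whatever further premises are conjoined. We consider unsigned consequence without rankings, for premises built with $\neg,\wedge,\vee,\to$. First, we characterise strong equivalence under credulous consequence for all three variants, and under skeptical consequence for the first and the third. Second, we axiomatise the first and the third by quantified Boolean formulas, and show that their equivalence problems are coNP-complete and $\Pi_3^P$-complete, respectively. Finally, when pairs are linked, credulous strong equivalence is EXPTIME-complete, even if the two premises differ only by a conjunct $h\vee\neg h$. Hence, unless PSPACE = EXPTIME, it has no polynomial-time encoding into quantified Boolean formulas, although the consequence relation itself has one.

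## 1 Introduction

Knowledge bases are routinely simplified before they are combined with information from other sources. In classical logic, any equivalent formula may serve as a replacement. This is no longer so if the combination may be inconsistent and is evaluated paraconsistently. Our goal is to determine which replacements remain safe in the *signed systems* of Besnard and Schaub [2].

Besnard, Schaub, Tompits, and Woltran [3] axiomatised these systems by quantified Boolean formulas (QBFs). They treat three default theories, $T_0$, $T_1$, and $T_2$, which restore links for whole atoms, for pairs of complementary occurrences, and for single occurrences, respectively. The complexity of inference does not separate the three: credulous consequence is $\Sigma_2^P$-complete and skeptical consequence is $\Pi_2^P$-complete for each of them.

The framework is described in [3] as syntax-independent, but this has limits. The premises $p\wedge(q\vee r)$ and $(p\wedge q)\vee(p\wedge r)$ have the same consequences. Once $\neg p$ is added, $q$ follows credulously from the second and not from the first, in both $T_1$ and $T_2$. We therefore ask:

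> When do two premises have the same consequences in every context, and how hard is this to decide?

Following the terminology of logic programming [9], we call such premises *strongly equivalent*. We are not aware of an earlier study of this notion for signed systems.

Our results concern unsigned consequence based on ordinary extensions, and they have three parts. First, we give characterisations which do not refer to contexts. They cover credulous consequence in all three systems and skeptical consequence in $T_0$ and $T_2$. Second, for $T_0$ and $T_2$, we derive QBF encodings and matching lower bounds, viz. coNP-completeness and $\Pi_3^P$-completeness. Third, and this is our main result, credulous strong equivalence for $T_1$ is EXPTIME-complete. It is already this hard to decide whether a single conjunct $h\vee\neg h$ can be dropped. The same complexity arises for credulous consequence in $T_2$ when contexts are forbidden to mention one given atom.

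The paper is organised as follows. Section 2 fixes notation. Section 3 reviews signed systems, describes their extensions by deletions of occurrences, and defines strong equivalence. Section 4 contains the characterisations and the QBF encodings. Section 5 establishes the complexity results and compares them with earlier work. Section 6 lists the cases which remain open.

## 2 Foundations

### 2.1 Preliminary Notation

A *premise* is a formula built from atoms with $\neg,\wedge,\vee,\to$. These are the connectives for which [3] defines polarity; truth constants are excluded so that signed theories are always consistent. A finite set of premises is identified with its conjunction. Passing to negation normal form preserves occurrences and their polarities, so we assume that premises are built from literals with $\wedge$ and $\vee$. Every formula over a non-empty set of atoms is equivalent to a premise over that set.

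We write $\mathit{var}(W)$ and $\mathit{lit}(W)$ for the atoms and the literals occurring in $W$. An occurrence of $\neg p$ does not count as one of the literal $p$. The complement of a literal $\ell$ is $\bar\ell$. An atom $p$ is *mixed* in $W$ iff $p,\neg p\in\mathit{lit}(W)$.

Interpretations are sets of atoms, and $\vdash$ is classical consequence. Given a finite alphabet $P$ and $M\subseteq P$, let $\chi_M$ be the conjunction of the literals over $P$ true under $M$. For non-empty $X\subseteq 2^P$, let $\chi_X=\bigvee_{M\in X}\chi_M$. For a set $Q$ of atoms, put
$$
\kappa_Q=\bigwedge_{q\in Q}(q\wedge\neg q),\qquad \tau_Q=\bigwedge_{q\in Q}(q\vee\neg q).
$$
Empty conjunctions are omitted from formulas.

For a set $R$ of literal occurrences in $W$, the *weakening* $W[R]$ results from replacing each member of $R$ by $\top$, without further simplification. We say that these occurrences are *deleted*. We use two monotonicity properties throughout:

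- **(M1)** If $R\subseteq S$, then $W[R]\vdash W[S]$.
- **(M2)** If $M\models W[R]$, and $N$ satisfies every literal in $\mathit{lit}(W[R])$ which $M$ satisfies, then $N\models W[R]$.

By (M2), a consistent weakening which entails a literal contains that literal.

### 2.2 Quantified Boolean Formulas and Alternation

We use the standard semantics of QBFs, writing $\forall P$ and $\exists P$ for blocks of quantifiers. We need the following classical results.

**Proposition 1 ([4, 16]).**

1. *Truth of closed QBFs is decidable in PSPACE. For QBFs $\forall P_1\exists P_2\forall P_3\,\psi$ with $\psi$ propositional, it is $\Pi_3^P$-complete.*
2. *EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space.*

## 3 Signed Systems

### 3.1 Basic Approach and Refinements

We recall the definitions from [2, 3], which are phrased in default logic [12]. The formula $W^\pm$ arises from a premise $W$ by replacing the literals $p$ and $\neg p$ by new atoms $p^+$ and $p^-$. In $W_I^\pm$, each occurrence of a mixed atom additionally carries an index of its own. The defaults are
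$$
\delta_p=\frac{:\;p^+\equiv\neg p^-}{(p\equiv p^+)\wedge(\neg p\equiv p^-)},\qquad
\delta_p^{i,j}=\frac{:\;(p\equiv p_i^+)\wedge(\neg p\equiv p_j^-)}{(p\equiv p_i^+)\wedge(\neg p\equiv p_j^-)},
$$
$$
\delta_p^{i+}=\frac{:\;p\equiv p_i^+}{p\equiv p_i^+},\qquad
\delta_p^{j-}=\frac{:\;\neg p\equiv p_j^-}{\neg p\equiv p_j^-},
$$
where $i$ ranges over the occurrences of $p$ and $j$ over those of $\neg p$. They give three default theories:

- $T_0(W)$ consists of $W^\pm$ and all $\delta_p$.
- $T_1(W)$ consists of $W_I^\pm$, all $\delta_p^{i,j}$ for mixed $p$, and $\delta_p$ for the other atoms.
- $T_2(W)$ consists of $W_I^\pm$, all $\delta_p^{i+}$ and $\delta_p^{j-}$ for mixed $p$, and $\delta_p$ for the other atoms.

**Definition 1.** Let $\varphi$ be a formula without signed atoms. We write $W\vdash_c^k\varphi$ iff some extension of $T_k(W)$ contains $\varphi$ (*credulous consequence*), and $W\vdash_s^k\varphi$ iff every extension does (*skeptical consequence*).

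Let $V$ be the signed formula of $T_k(W)$, and let $c(C)$ be the set of consequents of a set $C$ of defaults. The extensions of $T_k(W)$ are the deductive closures of the sets $V\cup c(C)$, where $C$ is maximal such that $V\cup c(C)$ is consistent. This is stated in [3, Sect. 4.1] with justifications in the consistency test. The two tests agree, because the consequent of $\delta_p$ merely adds a definition of $p$ to its justification.

### 3.2 Repairs

We now eliminate the signed atoms. Restoring consistency by forgetting atoms is studied in [8], and replacing single occurrences by constants in [1]. The next lemma puts all three systems into this form.

**Definition 2.** A set $R$ of occurrences in $W$ is

- *0-admissible* iff it contains all or none of the occurrences of each atom;
- *1-admissible* iff, for each $p$ mixed in $W$, both or neither of $p$ and $\neg p$ occur in $W[R]$;
- *2-admissible* in any case.

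A *$k$-repair* of $W$ is a $k$-admissible set $R$ such that $W[R]$ is consistent.

The set of all occurrences is always a $k$-repair. Minimality of repairs refers to inclusion.

**Lemma 1.** *Let $k\in\{0,1,2\}$.*

1. *$W\vdash_c^k\varphi$ iff $W[R]\vdash\varphi$ for some $k$-repair $R$ of $W$.*
2. *$W\vdash_s^k\varphi$ iff $W[R]\vdash\varphi$ for every minimal $k$-repair $R$ of $W$.*

*Proof.* Say that a default *links* an occurrence if its consequent contains the signed atom standing for that occurrence. Let $R(C)$ be the set of occurrences linked by no default in $C$. This set is $k$-admissible.

The formulas $c(C)$ equate the linked signed atoms with their literals. The remaining signed atoms occur only positively in $V$ and may be made true. Thus an interpretation of the unsigned atoms extends to a model of $V\cup c(C)$ iff it satisfies $W[R(C)]$. It remains to show that the sets $R(C)$, for maximal consistent $C$, are the minimal $k$-repairs. Then Part 2 follows, and so does Part 1 by (M1).

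Let $R$ be a minimal $k$-repair. It contains no occurrence of a non-mixed atom, since restoring all occurrences of such an atom preserves admissibility and, by (M2), consistency. Let $C_R$ consist of the defaults which link no member of $R$. Admissibility now gives $R(C_R)=R$. Any proper superset $C$ of $C_R$ has $R(C)\subsetneq R$ and is therefore inconsistent with $V$. So $C_R$ is maximal.

Conversely, let $C$ be maximal, and choose a minimal $k$-repair $R\subseteq R(C)$. Then $C\subseteq C_R$, whence $C=C_R$ and $R(C)=R$. ∎

For illustration, deleting the first $p$ in $((p\wedge q)\vee(p\wedge r))\wedge\neg p$ is a 1-repair which yields $q$. No consistent weakening of $p\wedge(q\vee r)\wedge\neg p$ entails $q$. This verifies the example from the introduction.

### 3.3 Strong Equivalence

A *context* is a premise or the empty conjunction. In $W\wedge U$, the occurrences in $W$ are distinct from those in $U$, even if the two have a conjunct in common.

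**Definition 3.** Let $k\in\{0,1,2\}$ and $x\in\{c,s\}$. Premises $W$ and $W'$ are *strongly equivalent*, written $W\approx_x^k W'$, iff for every context $U$ and every unsigned formula $\varphi$,
$$
W\wedge U\vdash_x^k\varphi\quad\text{iff}\quad W'\wedge U\vdash_x^k\varphi .
$$

Weakenings of tautologies are tautologies, so adding a tautology is harmless in $T_0$ and $T_2$. In $T_1$, it may supply a missing complement. For instance, $p\wedge\neg p\not\vdash_c^1 p$, whereas $(p\wedge\neg p)\wedge(p\vee\neg p)\vdash_c^1 p$.

## 4 Reductions

In this section, $W$ and $W'$ are premises, $P=\mathit{var}(W)\cup\mathit{var}(W')$, and $\mathit{Mod}(\cdot)$ denotes the set of models contained in $P$. The letters $R$ and $R'$ range over sets of occurrences in $W$ and $W'$, and $S,S'$ over sets of occurrences in the context.

### 4.1 Finitary Characterisations

We begin with $T_0$, which behaves as one would expect. For a set $Q$ of atoms, let $W[Q]$ be the result of deleting all occurrences of atoms in $Q$.

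**Theorem 1.** *For $x\in\{c,s\}$, we have $W\approx_x^0W'$ iff $W[Q]$ and $W'[Q]$ are logically equivalent for every $Q\subseteq P$.*

*Proof.* By Lemma 1, the consequences of $W\wedge U$ are determined by the models of the formulas $W[Q]\wedge U[Q]$, indexed by sets $Q$ of atoms. Hence the condition is sufficient.

Conversely, suppose that $M$ satisfies $W[Q]$ but not $W'[Q]$. Let $\lambda$ be the conjunction of the literals over $P\setminus Q$ true under $M$, and let $U=\kappa_Q\wedge\lambda$. Every 0-repair must delete the atoms in $Q$. For $W\wedge U$ this suffices, so $W\wedge U\vdash_x^0\lambda$. For $W'\wedge U$ it does not, so every 0-repair also deletes an atom of $\lambda$ entirely. Thus $W'\wedge U\not\vdash_x^0\lambda$. ∎

Reading $Q$ as the set of atoms which are both true and false, the condition says that $W$ and $W'$ have the same models in Priest's logic LP (cf. [11]).

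For $T_2$, define $W\langle R\rangle=\bigvee_{o\in R}W[R\setminus\{o\}]$, which is $\bot$ if $R=\emptyset$. Then $W\langle R\rangle\vdash W[R]$. A 2-repair $R\cup S$ of $W\wedge U$ is minimal iff
$$
W\langle R\rangle\wedge U[S]\quad\text{and}\quad W[R]\wedge U\langle S\rangle\quad\text{are both inconsistent.}\tag{1}
$$
Consider the following conditions on the pair $(W,W')$:

- **(C2)** For every $R$ and every model $M$ of $W[R]$, there is an $R'$ with $M\models W'[R']$ and $W'[R']\vdash W[R]$.
- **(S2)** For every $R$ and every model $M$ of $W[R]\wedge\neg W\langle R\rangle$, there is an $R'$ with $M\models W'[R']$, $W'[R']\vdash W[R]$, and $W'\langle R'\rangle\vdash W\langle R\rangle$.

Condition (C2) says that each weakening of $W$ is equivalent to a disjunction of weakenings of $W'$.

**Theorem 2.**

1. *$W\approx_c^2W'$ iff (C2) holds for $(W,W')$ and $(W',W)$.*
2. *$W\approx_s^2W'$ iff (S2) holds for $(W,W')$ and $(W',W)$.*
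3. *$W\approx_s^2W'$ implies $W\approx_c^2W'$.*

*Proof.* 1. Assume (C2), and let $M\models W[R]\wedge U[S]$. For the $R'$ given by (C2), the formula $W'[R']\wedge U[S]$ is consistent and entails $W[R]\wedge U[S]$. Sufficiency follows by Lemma 1.

For necessity, let $M\in\mathit{Mod}(W[R])$, and let $U$ be a premise over $P$ equivalent to $\chi_M\vee\neg W[R]$. Then $W\wedge U\vdash_c^2\chi_M$. Hence some $W'[R']\wedge U[S']$ has $M$ as its only model over $P$. By (M1), $W'[R']$ has no model in common with $\neg W[R]$. So $R'$ is as required.

2\. Assume (S2). Let $R\cup S$ be a minimal 2-repair of $W\wedge U$, and let $M\models W[R]\wedge U[S]$. By (1), $M\not\models W\langle R\rangle$, so (S2) provides an $R'$. By (1) again, $R'\cup S$ is a minimal 2-repair of $W'\wedge U$, and $M$ satisfies its weakening. Sufficiency follows by symmetry and Lemma 1.

For necessity, let $M\in\mathit{Mod}(W[R]\wedge\neg W\langle R\rangle)$. Take premises $\alpha,\beta$ over $P$ equivalent to $\neg W\langle R\rangle$ and $\neg W[R]$, respectively. With new atoms $a,b$, put
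$$
U=(\alpha\wedge a\wedge\neg a\wedge b)\vee(\beta\wedge\neg b).
$$
Let $S$ consist of the occurrence of $\neg a$, and let $N=M\cup\{a,b\}$. Then $N\models W[R]\wedge U[S]$, and (1) holds. So $W\wedge U\not\vdash_s^2\neg\chi_N$, where $\chi_N$ is formed over $P\cup\{a,b\}$. Consequently, $N\models W'[R']\wedge U[S']$ for some minimal 2-repair $R'\cup S'$ of $W'\wedge U$.

If $N$ satisfied the second disjunct of $U[S']$, the occurrence of $\neg b$ would belong to $S'$. We could then restore it and use the model $N\setminus\{b\}$, contrary to minimality. So $N$ satisfies the first disjunct, and $S\subseteq S'$. As $N\models W'[R']\wedge U[S]$, minimality gives $S'=S$.

By (1), both $W'\langle R'\rangle\wedge U[S]$ and $W'[R']\wedge U$ are inconsistent. Since $a$ and $b$ are new, so are $W'\langle R'\rangle\wedge\alpha$ and $W'[R']\wedge\beta$. This proves (S2).

3\. Given $M\models W[R]$, choose a minimal $R_0\subseteq R$ with $M\models W[R_0]$. Applying (S2) to $R_0$ and $M$ yields (C2). ∎

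The converse of Part 3 fails. The premises $W'=p\wedge\neg p\wedge q$ and $W=(p\wedge\neg p)\vee W'$ satisfy (C2) in both directions, but $q$ is a skeptical consequence of $W'$ only.

In $T_1$, a context has two effects. It excludes interpretations, and it supplies literals which can serve as complements. The next definition records both.

**Definition 4.** Let $L$ be a set of literals over $P$.

- A set $X\subseteq 2^P$ is *$L$-closed* iff, whenever $M\in X$ and $N\subseteq P$ satisfies all literals in $L$ which $M$ satisfies, also $N\in X$.
- A set $R$ is *$L$-balanced* for $W$ iff $\ell\in\mathit{lit}(W[R])\cup L$ and $\bar\ell\in\mathit{lit}(W)$ jointly imply $\bar\ell\in\mathit{lit}(W[R])\cup L$.

The condition on $(W,W')$ is now:

- **(C1)** For every $L$, every $R$ which is $L$-balanced for $W$, and every $L$-closed $X$ which meets $\mathit{Mod}(W[R])$, there is an $R'$ which is $L$-balanced for $W'$ and satisfies
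$$
\emptyset\neq X\cap\mathit{Mod}(W'[R'])\subseteq\mathit{Mod}(W[R]).\tag{2}
$$

**Lemma 2.** *If $W\approx_c^1W'$, then $\mathit{lit}(W)=\mathit{lit}(W')$.*

*Proof.* Suppose that $\ell\in\mathit{lit}(W)\setminus\mathit{lit}(W')$. Delete everything in $W$ except one occurrence of $\ell$. The result, $\theta$, is either valid or equivalent to $\ell$.

If $\theta$ is valid, take $U=\ell\wedge\bar\ell$. The weakening $\theta\wedge\top\wedge\bar\ell$ shows that $W\wedge U\vdash_c^1\bar\ell$. A consistent weakening of $W'\wedge U$ which entails $\bar\ell$ contains $\bar\ell$ and has lost the only occurrence of $\ell$. So it does not come from a 1-repair.

If $\theta$ is equivalent to $\ell$, take $U=\bar\ell\vee z$ with $z$ new. Then $\theta\wedge U$ shows that $W\wedge U\vdash_c^1\ell$. However, $\ell$ does not occur in $W'\wedge U$, so no consistent weakening of it entails $\ell$. ∎

**Theorem 3.** *$W\approx_c^1W'$ iff $\mathit{lit}(W)=\mathit{lit}(W')$ and (C1) holds for $(W,W')$ and $(W',W)$.*

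*Proof.* *Sufficiency.* Let $R\cup S$ be a 1-repair of $W\wedge U$, and put $\theta=W[R]\wedge U[S]$. We must find a 1-repair of $W'\wedge U$ whose weakening entails $\theta$.

Let $L$ be the set of literals over $P$ occurring in $U[S]$, and let $X=\{M\cap P\mid M\models U[S]\}$. Then $R$ is $L$-balanced, $X$ is $L$-closed by (M2), and $X$ meets $\mathit{Mod}(W[R])$. For the $R'$ given by (C1), the formula $\theta'=W'[R']\wedge U[S]$ is consistent and entails $\theta$.

The set $R'\cup S$ need not be 1-admissible. Call $\ell\in\mathit{lit}(\theta')$ *unmatched* if $\bar\ell$ occurs in $W'\wedge U$ but not in $\theta'$. Such a literal is over $P$, since the other atoms occur only in $U$ and $R\cup S$ is 1-admissible. As $R'$ is $L$-balanced, $\bar\ell\notin\mathit{lit}(W')=\mathit{lit}(W)$. Hence $\bar\ell$ does not occur in $\theta$. Its atom is mixed in $W\wedge U$, so $\ell$ does not occur in $\theta$ either.

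Now delete all occurrences of unmatched literals from $\theta'$. The result, $\theta''$, comes from a 1-repair. Any model of $\theta''$ becomes a model of $\theta'$ when the unmatched literals are made true, and this change does not affect $\theta$. Thus $\theta''\vdash\theta$.

*Necessity.* By Lemma 2 and symmetry, only (C1) for $(W,W')$ remains. Let $L,R,X$ be given. Since $X$ is $L$-closed, it is the set of models of
$$
\xi=\bigvee_{M\in X}\bigwedge\{\ell\in L\mid M\models\ell\}.
$$
With distinct new atoms $z_\ell$, put $U=\xi\wedge\bigwedge_{\ell\in L}(\ell\vee z_\ell)$. We omit $\xi$ if $X=2^P$; otherwise none of its disjuncts is empty.

The set $R$ is a 1-repair of $W\wedge U$, so $W\wedge U\vdash_c^1W[R]\wedge U$. Hence there is a 1-repair $R'\cup S'$ of $W'\wedge U$ such that $\theta'=W'[R']\wedge U[S']$ entails $W[R]\wedge U$. By (M1), $\theta'$ is then equivalent to $W'[R']\wedge U$. Making all $z_\ell$ true, we obtain (2).

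To see that $R'$ is $L$-balanced, let $\ell\in\mathit{lit}(W'[R'])\cup L$ and $\bar\ell\in\mathit{lit}(W')$. The atom $p$ of $\ell$ is mixed in $W'\wedge U$. Suppose that $p$ does not occur in $\theta'$. Then $\ell\in L$, the conjunct $\ell\vee z_\ell$ has become valid, and the truth of $\theta'$ depends on neither $p$ nor $z_\ell$. This is impossible, as $\theta'$ is consistent and entails $\ell\vee z_\ell$. So $p$ occurs in $\theta'$, and by admissibility $\bar\ell$ does. Therefore $\bar\ell\in\mathit{lit}(W'[R'])\cup L$. ∎

### 4.2 QBF Encodings

Two modules suffice to express the conditions for $T_2$.

**Definition 5.** Let $\ell_1,\dots,\ell_n$ be the literal occurrences in $W$, and let $G=\{g_1,\dots,g_n\}$ be new atoms. Let $\mathcal A$ result from $W$ by replacing each $\ell_i$ by $g_i\vee\ell_i$, and let $\mathcal B=\bigvee_{i=1}^n(g_i\wedge\mathcal A[g_i/\bot])$. Define $G',\mathcal A',\mathcal B'$ likewise for $W'$. Then,
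$$
\begin{aligned}
\mathit{Cred}[W,W']&=\forall G\,\forall P\,\Big(\mathcal A\to\exists G'\big(\mathcal A'\wedge\forall P\,(\mathcal A'\to\mathcal A)\big)\Big),\\
\mathit{Skept}[W,W']&=\forall G\,\forall P\,\Big((\mathcal A\wedge\neg\mathcal B)\to\exists G'\big(\mathcal A'\wedge\forall P\,((\mathcal A'\to\mathcal A)\wedge(\mathcal B'\to\mathcal B))\big)\Big).
\end{aligned}
$$

**Theorem 4.** *The following encodings are constructible in polynomial time.*

1. *For $x\in\{c,s\}$, $W\approx_x^0W'$ iff $\models\big(\bigwedge_{p\in P}(p^+\vee p^-)\big)\to\big(W^\pm\equiv(W')^\pm\big)$.*
2. *$W\approx_c^2W'$ iff $\models\mathit{Cred}[W,W']\wedge\mathit{Cred}[W',W]$.*
3. *$W\approx_s^2W'$ iff $\models\mathit{Skept}[W,W']\wedge\mathit{Skept}[W',W]$.*

*Proof.* A model of all $p^+\vee p^-$ amounts to a set $Q$ of atoms for which both signed atoms are true, together with an interpretation of $P\setminus Q$. It evaluates $W^\pm$ as $W[Q]$, so Part 1 restates Theorem 1. If the true atoms of $G$ are those corresponding to $R$, then $\mathcal A$ and $\mathcal B$ reduce to $W[R]$ and $W\langle R\rangle$. Thus Parts 2 and 3 restate Theorem 2. ∎

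Condition (C1) resists this treatment because it quantifies over *sets* of interpretations. The next section shows that this is unavoidable unless PSPACE = EXPTIME.

## 5 Complexity Issues

Table 1 compares the complexity of inference with that of strong equivalence. The classes denote completeness under polynomial-time many-one reductions.

**Table 1.** Inference and strong equivalence. The first two rows are from [3].

| | $T_0$ (atoms) | $T_1$ (pairs) | $T_2$ (occurrences) |
|---|---|---|---|
| $\vdash_c$ | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| $\vdash_s$ | $\Pi_2^P$ | $\Pi_2^P$ | $\Pi_2^P$ |
| $\approx_c$ | coNP | EXPTIME | $\Pi_3^P$ |
| $\approx_s$ | coNP | open | $\Pi_3^P$ |

### 5.1 Within the Polynomial Hierarchy

**Theorem 5.** *For $x\in\{c,s\}$, deciding $\approx_x^0$ is coNP-complete, and deciding $\approx_x^2$ is $\Pi_3^P$-complete.*

*Proof.* Membership follows from Theorem 4, since the encodings for $T_2$ have prenex forms with prefix $\forall\exists\forall$. By Theorem 1, a premise $\psi$ is valid iff $\psi\approx_x^0p\vee\neg p$. This gives coNP-hardness.

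For $T_2$, let $\Phi=\forall P_1\exists P_2\forall P_3\,\psi$, where we may assume that $\psi$ is a premise and that each $P_i$ is non-empty. With new atoms $e,f$ and $\kappa=e\wedge\neg e$, define
$$
\begin{aligned}
\alpha_1&=\kappa_{P_1}\wedge\bigwedge_{y\in P_2}\Big(\big(\kappa\wedge(f\vee y)\big)\vee\big(\kappa\wedge(f\vee\neg y)\big)\Big),\\
\alpha_2&=\neg f\wedge\kappa_{P_1\cup P_2\cup P_3\cup\{e\}},\\
\alpha_3&=\kappa\wedge(f\vee\psi).
\end{aligned}
$$
All three formulas are inconsistent. Let $W'=\alpha_1\vee\alpha_2$ and $W=W'\vee\alpha_3$. By Theorem 2, it suffices to show that (S2) holds in both directions if $\Phi$ is true, and that (C2) fails if $\Phi$ is false.

*Let $\Phi$ be true.* Condition (S2) holds for $(W',W)$, since the same deletions can be made in $W$. For $(W,W')$, let $M\in\mathit{Mod}(W[R]\wedge\neg W\langle R\rangle)$. Then $M$ satisfies one of the weakened disjuncts $\alpha_i$, and $R$ lies entirely within that disjunct. If $i\leq2$, take $R'=R$. For $i=3$, there are two cases.

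- If $f\notin M$, delete from $\alpha_2$ the occurrences false under $M$. Then $W'[R']$ is equivalent to $\chi_M$.
- If $f\in M$, choose $N_2\subseteq P_2$ such that $\forall P_3\,\psi$ is true under $(M\cap P_1)\cup N_2$. In $\alpha_1$, delete the occurrences in $\kappa_{P_1}$ which are false under $M$. For each $y\in P_2$, do the same in one copy of $\kappa$: the first if $y\in N_2$, and the second otherwise. The models of $W'[R']$ are the interpretations which agree with $M$ on $P_1\cup\{e\}$ and either contain $f$ or agree with $N_2$ on $P_2$. They include $M$. Each satisfies $f\vee\psi$ and agrees with $M$ on $e$, and hence satisfies $\alpha_3[R]$.

In both cases, restoring any deleted occurrence produces an inconsistent formula. So $W'\langle R'\rangle$ is inconsistent, and (S2) holds.

*Let $\Phi$ be false.* Choose $N_1\subseteq P_1$ falsifying $\exists P_2\forall P_3\,\psi$, and choose $M$ with $M\cap P_1=N_1$, $e,f\in M$, and $M\not\models\psi$. Deleting $\neg e$ from $\alpha_3$ gives a weakening of $W$ equivalent to $e\wedge(f\vee\psi)$, which $M$ satisfies. We show that no weakening of $W'$ satisfied by $M$ entails $f\vee\psi$.

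If $M$ satisfies the weakened $\alpha_2$, so does $M\setminus\{f\}$, which falsifies $f\vee\psi$. Suppose that $M$ satisfies the weakened $\alpha_1$. For each $y\in P_2$, choose one of the two disjuncts which is true under $M$, and put $y$ into $N_2$ iff the first is chosen. Then $N_1\cup N_2\cup N_3\cup\{e\}$ satisfies the weakened $\alpha_1$ for every $N_3\subseteq P_3$. For some $N_3$, it falsifies $f\vee\psi$. ∎

### 5.2 Exponential Time

We first show that (C1) can be tested without enumerating the doubly exponentially many sets $X$.

**Lemma 3.** *Deciding $\approx_c^1$ is in EXPTIME.*

*Proof.* By Theorem 3, it suffices to test (C1). There are exponentially many choices of $L$ and of an $L$-balanced $R$; fix one. Call an $L$-closed set $X$ *blocking* if no $L$-balanced $R'$ satisfies (2). We must determine whether some blocking set meets $\mathit{Mod}(W[R])$.

Start with $X=2^P$. As long as some $L$-balanced $R'$ satisfies (2), replace $X$ by the largest $L$-closed subset of $X\setminus\mathit{Mod}(W'[R'])$. There are at most $2^{|P|}$ rounds, each taking exponential time, and the final set is blocking.

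Every blocking set $Y$ remains inside $X$. Indeed, if $Y\subseteq X$ and $R'$ is used in the next round, then $Y\cap\mathit{Mod}(W'[R'])\subseteq\mathit{Mod}(W[R])$. Since $Y$ is blocking, this intersection is empty. So the final set is the greatest blocking set, and we test whether it meets $\mathit{Mod}(W[R])$. ∎

For the lower bound, we use a game on interpretations in the style of [14].

**Definition 6.** Let $Q$ be a finite set of atoms, whose subsets are called *states*. A *rule* $r$ consists of a *window* $Q_r\subsetneq Q$ and premises $\eta_r,\beta_r$ over $Q_r$ such that $\eta_r\wedge\beta_r$ is inconsistent. It *applies* to a state $M$ iff $M\models\eta_r$. The *$r$-successors* of $M$ are the states which satisfy $\beta_r$ and agree with $M$ outside $Q_r$.

A *trap* for a non-empty finite set of rules is a non-empty set $X$ of states such that, whenever a rule $r$ applies to some $M\in X$, some $r$-successor of $M$ belongs to $X$.

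**Lemma 4.** *Deciding whether a set of rules has no trap is EXPTIME-hard.*

*Proof.* This is a standard simulation. By Proposition 1, fix an alternating polynomial-space machine for an EXPTIME-complete language. We may assume that each transition moves the head, that the head stays within cells $1,\dots,n$ of a tape with cells $0,\dots,n+1$, and that accepting and rejecting configurations are, respectively, universal and existential ones without transitions. The *winning* configurations form the least set which contains each existential configuration with a winning successor and each universal configuration with only winning successors. The machine accepts iff its initial configuration is winning.

Let $Q$ contain atoms expressing "cell $i$ holds symbol $a$" and "the head is on cell $i$ in control state $q$". Add one dummy atom which belongs to no window.

For $1\leq i\leq n$, consider the window formed by the atoms of cells $i-1,i,i+1$. Let $\eta$ range over the complete descriptions of these cells with the head on cell $i$. For each transition $t$ available in $\eta$, let $\beta_t$ be the complete description after $t$. If the control state is existential, introduce a rule $(\eta,\beta_t)$ for each $t$. If it is universal, introduce the single rule $(\eta,\bigvee_t\beta_t)$, writing an empty disjunction as an inconsistent premise. Finally, add the rule $(\neg\iota,\iota)$, whose window consists of all atoms except the dummy, and where $\iota$ describes the initial configuration.

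If the machine rejects, the states describing reachable non-winning configurations form a trap. Conversely, let $X$ be a trap. By induction on the definition of winning, no state in $X$ describes a reachable winning configuration. By the last rule, some state in $X$ describes the initial configuration. So the machine rejects. ∎

We now represent rules by a premise. The difficulty is that a repair may delete any occurrence, including those which describe the rules, and no such deletion must create a spurious move. With a new atom $h$, put
$$
\gamma_r=\kappa_{Q\setminus Q_r}\wedge(\beta_r\vee\eta_r)\wedge(h\vee\neg\eta_r),\qquad\gamma=\bigvee_r\gamma_r .
$$
Each $\gamma_r$ is inconsistent, because $Q_r\neq Q$. The literal $h$ occurs in $\gamma$, while $\neg h$ does not. Below, $\chi_X$ is formed over $Q$.

**Lemma 5.** *A non-empty set $X$ of states is not a trap iff $\gamma$ has a weakening $\gamma'$ such that $\gamma'\wedge\chi_X$ is consistent and entails $h$.*

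*Proof.* Suppose that $r$ applies to $M\in X$ and that no $r$-successor of $M$ lies in $X$. In the first conjunct of $\gamma_r$, delete the occurrences false under $M$. The resulting $\gamma'$ expresses agreement with $M$ on $Q\setminus Q_r$, together with $\beta_r\vee(\eta_r\wedge h)$. It is true under $M\cup\{h\}$. Its models without $h$ are the $r$-successors of $M$, and these falsify $\chi_X$.

Conversely, let $\gamma'$ be as stated. Then no state in $X$ satisfies $\gamma'$, but $M\cup\{h\}$ satisfies a weakened disjunct $\gamma_r'$ for some $M\in X$ and some $r$. Only the third conjunct of $\gamma'_r$ can contain $h$, so it is false under $M$. By (M1), $h\vee\neg\eta_r$ is false under $M$. Thus $r$ applies to $M$.

Let $N$ be an $r$-successor of $M$. It satisfies the first conjunct of $\gamma_r'$, because it agrees with $M$ outside $Q_r$. It satisfies the other two even before weakening, because $N\models\beta_r\wedge\neg\eta_r$. Hence $N\models\gamma'$, and so $N\notin X$. Therefore $X$ is not a trap. ∎

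We can now prove the main result.

**Theorem 6.** *Deciding $\approx_c^1$ is EXPTIME-complete. Hardness holds already for deciding whether $W'\wedge(h\vee\neg h)\approx_c^1W'$, given a premise $W'$ and an atom $h$.*

*Proof.* Membership is Lemma 3. Given a set of rules, put
$$
W'=\big((h\wedge\neg h)\vee\gamma\big)\wedge\tau_Q,\qquad W=W'\wedge(h\vee\neg h).
$$
By Lemma 4, it suffices to show that $W\approx_c^1W'$ iff there is no trap.

*Suppose that $X$ is a trap,* and let $U=\chi_X$. Deleting $\neg h$ from the disjunct $h\wedge\neg h$ is a 1-repair of $W\wedge U$, since $h\vee\neg h$ survives. Hence $W\wedge U\vdash_c^1h\wedge\chi_X$.

Assume that a 1-repair of $W'\wedge U$ yields a weakening $\theta$ which entails $h\wedge\chi_X$. Then $h$ occurs in $\theta$, so the only occurrence of $\neg h$ survives. The weakened disjunct $h\wedge\neg h$ is therefore false in all models of $\theta$, and $\theta$ entails the weakening $\gamma'$ of $\gamma$ which it contains. Thus $\gamma'\wedge\chi_X$ is consistent. By (M1), it entails $\theta$, and hence $h$. This contradicts Lemma 5.

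*Suppose that there is no trap,* and let $U$ be any context. Every 1-repair of $W'\wedge U$ is a 1-repair of $W\wedge U$ with an equivalent weakening.

For the converse, consider a 1-repair of $W\wedge U$. Its weakening is equivalent to
$$
\theta=(\varepsilon\vee\gamma')\wedge U',
$$
where $\varepsilon,\gamma',U'$ are the weakenings of $h\wedge\neg h$, $\gamma$, and $U$. We construct a 1-repair of $W'\wedge U$ whose weakening entails $\theta$. We always leave $\tau_Q$ intact and weaken $U$ to $U'$. Then admissibility holds for the atoms in $Q$, and also for those outside $Q\cup\{h\}$, which occur only in $U$. In each of the following cases, both $h$ and $\neg h$ survive as well.

1. *$\gamma'\wedge U'$ is consistent.* Leave $h\wedge\neg h$ intact and weaken $\gamma$ to $\gamma'$. The result is equivalent to $\gamma'\wedge U'$.

2. *$\varepsilon\wedge U'$ is consistent and contains $\neg h$.* Weaken $h\wedge\neg h$ to $\varepsilon$ and leave $\gamma$ intact. The result is equivalent to $\varepsilon\wedge U'$.

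3. *$\varepsilon\wedge U'$ is consistent and does not contain $\neg h$.* Then $h\vdash\varepsilon$. The set $X=\{M\cap Q\mid M\models U'\}$ is non-empty and is not a trap. Lemma 5 gives a weakening $\gamma''$ such that $\gamma''\wedge\chi_X$ is consistent and entails $h$. Leave $h\wedge\neg h$ intact and weaken $\gamma$ to $\gamma''$. The result is equivalent to $\gamma''\wedge U'$. Since $U'\vdash\chi_X$, it entails $h\wedge U'$, and hence $\theta$. For consistency, take $N\in X$ with $N\cup\{h\}\models\gamma''$, and a model $M$ of $U'$ with $M\cap Q=N$. By (M2), $M\cup\{h\}$ satisfies $\gamma''\wedge U'$.

As $\theta$ is consistent, one of these cases applies. By Lemma 1, $W\approx_c^1W'$. ∎

The time hierarchy theorem and Proposition 1 give the following consequence.

**Corollary 1.** *The relation $\approx_c^1$ is not decidable in polynomial time. Unless PSPACE = EXPTIME, it has no polynomial-time reduction to the truth of QBFs, whatever the number of quantifier alternations.*

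In the proof of Theorem 6, the hard case is the one in which the context cannot use $\neg h$. If such a restriction is imposed explicitly, as in relativised strong equivalence [6], the same complexity appears in $T_2$.

**Theorem 7.** *Given premises $W,W'$ and a finite set $H$ of atoms, it is EXPTIME-complete to decide whether $W\wedge U$ and $W'\wedge U$ have the same $\vdash_c^2$-consequences for all contexts $U$ without atoms from $H$. Hardness holds for $|H|=1$.*

*Proof.* Let $L$ be the set of all literals over $P\setminus H$. The property holds iff (C1) holds in both directions for this $L$, with the requirement of balance dropped. This follows as in Theorem 3, without the steps concerning admissibility. For sufficiency, take $X=\{M\cap P\mid M\models U[S]\}$. For necessity, take the context $\xi$ and the conclusion $W[R]\wedge\xi$. The algorithm of Lemma 3 then gives membership.

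For hardness, take a new atom $e$, and let $\kappa=e\wedge\neg e$, $H=\{h\}$, $W'=\gamma\wedge\kappa$, and $W=W'\vee(h\wedge\kappa)$.

If $X$ is a trap, then $W\wedge\chi_X\vdash_c^2h\wedge\chi_X$, by deleting the second copy of $\kappa$. Since $e$ is new, the same conclusion from $W'\wedge\chi_X$ would give a weakening $\gamma'$ such that $\gamma'\wedge\chi_X$ is consistent and entails $h$. Lemma 5 excludes this.

Suppose that there is no trap. Every weakening of $W'$ is equivalent to one of $W$. Conversely, consider a consistent weakening of $W\wedge U$, with $U$ weakened to $U'$. If its first disjunct is consistent with $U'$, use that disjunct as the weakening of $W'$. Otherwise, $\kappa'\wedge U'$ is consistent, where $\kappa'$ is the weakened second copy of $\kappa$. This formula does not contain the atom $h$. The argument of Case 3 above, applied to it, gives a consistent weakening $\gamma''\wedge\kappa'\wedge U'$ of $W'\wedge U$ which entails $h$. It therefore entails the given weakening. ∎

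We close this section with the nearest earlier results. The complexity of inference in signed systems is analysed in [3, 5]. Salhi [13] defines further inference relations by grouping occurrences of atoms; they differ from the ones considered here.

Strong equivalence originates with Lifschitz, Pearce, and Valverde [9], and QBF encodings of equivalence tests for logic programs are given in [10]. Turner [15] treats default theories, with further defaults as contexts. This does not cover our setting, where a context is a premise from which both facts and defaults are generated.

For propositional disjunctive programs, strong equivalence is coNP-complete, and its relativised version is $\Pi_2^P$-complete (see [6]). Even with projection of answer sets, the problem remains at the fourth level of the polynomial hierarchy [7]. Signed systems share the second-level inference problems of these programs, yet Theorems 6 and 7 show that their equivalence problems can be complete for exponential time.

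## 6 Discussion

We have characterised when one premise can replace another under credulous consequence in the three signed systems, and under skeptical consequence in two of them. For $T_0$, syntax-independence has an exact meaning, viz. invariance under equivalence in LP. For $T_2$, even distributivity fails, but replacements can still be checked by a QBF solver using Theorem 4. For credulous consequence in $T_1$, the method of [3] cannot be extended from inference to replacement in polynomial time, unless PSPACE = EXPTIME.

We have not settled skeptical strong equivalence for $T_1$, and we have not treated the prudent, signed, or hierarchic consequence relations of [3]. Moreover, the lower bounds for $T_1$ and $T_2$ use nested formulas. Since conversion to clausal form does not preserve strong equivalence in these systems, the case of clause sets is a separate question.
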